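# Short Proofs of Global Convergence and of a Corrected Redundancy Bound for Parallel Characteristical Algorithms

Claude

*Autonomous unpublished manuscript*

**Abstract.** Two theorems of Grishagin, Sergeyev and Strongin (1997) are reconsidered. Their theorem on convergence to all global minimizers of a Hölder function is given a short proof under its original hypotheses, one of which is relaxed. Their theorem that at most one sixth of the trials of a two-processor method are redundant is shown to be false as printed. A corrected bound is given a short proof. It contains a start-up term and needs one more hypothesis: an interval whose characteristic does not exceed a certain level passes this property to its parts. The corrected bound is attained, and it fails without that hypothesis.

**Key words:** global optimization, parallel computations, characteristical algorithms, redundant trials.

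## 1. Introduction

In this paper we simplify the analysis of parallel characteristical algorithms, introduced by Grishagin, Sergeyev and Strongin [2] for minimizing a function $\phi(x)$, $x\in[a,b]$. Such an algorithm scores the intervals between previous *trials* (evaluations of $\phi$) and places new trials in the best ones. The theory of [2] has two principal results.

The first, [2, Theorem 4], gives conditions under which every global minimizer is a limit point of the trials. We prove it at full strength, with a weaker requirement on boundary intervals. The proof in [2], like the later one for a particular method in [9], adds two Hölder inequalities and maximizes over the position of the minimizer. In [2] boundary intervals then need a separate computation. We replace all this by one inequality at the nearest trial point.

The second, [2, Theorem 5], bounds the number of trials made by a two-processor method but never made by its sequential prototype. **It cannot be proved at full strength, because it is false as printed.** We add a hypothesis that its proof uses tacitly, insert a start-up term, and show that neither correction can be omitted. The corrected proof needs no description of the limit points, and it replaces the four-case estimate of [2] by a choice of the nearest point. It also covers Hölder functions.

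General convergence theories for such schemes are developed in [1, 3, 6, 8, 13]. Comparing a neglected interval with a shrinking one, as our Lemma 1 does, is the standard device of that literature. Redundancy of particular methods is studied in [10–12]. We make no claim about those results, and our proofs have been compared in detail only with [2] and [9]. The Lipschitz case of Lemma 2 and the cycle of three iterations in Theorem 2 come from [2]. Critical intervals are the analogue of critical nodes in branch and bound [4], and Corollary 1 uses the "pathmax" device of heuristic search [5].

Section 2 fixes the notation. Convergence is proved in Section 3 and the redundancy bound in Section 4. Section 5 gives the counterexamples, and Section 6 sums up. No result from the literature is used in the proofs.

## 2. Parallel Characteristical Algorithms

The algorithm starts with $K\ge1$ arbitrary trials. Together with $a$ and $b$ they partition $[a,b]$ into closed intervals. Each later iteration $Q$ has two steps:

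(1) every interval $I$ of the current partition is given a real *characteristic* $R_Q(I)$;

(2) the $p(Q)\ge1$ intervals with the largest characteristics each receive a trial at an interior point, which *divides* the interval into two *parts*.

Ties are broken arbitrarily, and the trials of an iteration are numbered in order of decreasing characteristic. The process never stops, and $p(Q)$ never exceeds the number of intervals.

Every interval $I$ has at least one end that is a trial point. We write $\delta(I)$ for the least value of $\phi$ at such ends, and $|I|$ for the length of $I$. Throughout, $\phi$ satisfies

$$|\phi(x')-\phi(x'')|\le L|x'-x''|^{1/N},\qquad x',x''\in[a,b],\tag{2.1}$$

with $N\ge1$. The Lipschitz case is $N=1$. Larger $N$ arise when $N$-dimensional problems are reduced to one dimension by Peano curves.

The following are conditions (3.3), (3.5) and (3.6) of [2], with constants $\mu\ge0$, $c$ and $0<\nu<1$.

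**(A)** If intervals containing a point $\bar x$ shrink to it as $Q\to\infty$, their characteristics tend to $c-\mu\phi(\bar x)$.

**(B)** Each part of a divided interval $I$ has length at most $\nu|I|$.

We put

$$\phi^*=\min_{[a,b]}\phi,\qquad R^*=c-\mu\phi^*.$$

EXAMPLE 1. *The broken lines method* [2, 7]. The points $a$ and $b$ are among the initial trials. For a parameter $M>0$, the characteristic and the division point of $[u,v]$ are

$$\frac M2(v-u)-\frac{\phi(u)+\phi(v)}2\qquad\text{and}\qquad\frac{u+v}2-\frac{\phi(v)-\phi(u)}{2M}.$$

If $N=1$ and $M>L$, then (A) and (B) hold with $\mu=1$, $c=0$ and $\nu=(1+L/M)/2$.

## 3. Conditions of Global Convergence

LEMMA 1. *Under* (A) *and* (B), *an interval $J$ that appears in the partition and is never divided satisfies* $\liminf_{Q\to\infty}R_Q(J)\le R^*$.

*Proof.* Some initial interval receives infinitely many trials. It is therefore divided, and one of its parts receives infinitely many trials. Continuing, we obtain intervals $I_1\supset I_2\supset\cdots$ divided at iterations $Q_1<Q_2<\cdots$. By (B) they shrink to a point $\bar x$. For large $j$, iteration $Q_j$ chooses $I_j$ and passes over $J$, so

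$$R_{Q_j}(J)\le R_{Q_j}(I_j)\longrightarrow c-\mu\phi(\bar x)\le R^*.\qquad■$$

THEOREM 1. *Let* (2.1), (A) *and* (B) *hold. Suppose that every interval $J$ that is never divided satisfies*

$$\liminf_{Q\to\infty}R_Q(J)>\alpha|J|^{1/N}-\mu\delta(J)+c,\tag{3.1}$$

*where $\alpha\ge2^{-1/N}\mu L$ if both ends of $J$ are trial points, and $\alpha\ge\mu L$ otherwise. Then every global minimizer of $\phi$ is a limit point of the trial sequence.*

*Proof.* Suppose a global minimizer $x^*$ is not a limit point. Then some interval $J\ni x^*$ is never divided, since otherwise (B) would give trials converging to $x^*$. Among the ends of $J$ that are trial points, let $w$ be the nearest to $x^*$. Then $|w-x^*|\le|J|$, and $|w-x^*|\le|J|/2$ if both ends are trial points. In either case

$$\mu\delta(J)\le\mu\phi(w)\le\mu\phi^*+\mu L|w-x^*|^{1/N}\le\mu\phi^*+\alpha|J|^{1/N}.$$

Now (3.1) gives $\liminf R_Q(J)>R^*$, contrary to Lemma 1. ■

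NOTE. Theorem 4 of [2] is the same statement with a limit in (3.1) and with the stronger requirement $\alpha\ge2^{1-1/N}\mu L$ in place of $\alpha\ge\mu L$.

## 4. Conditions of Nonredundant Parallelization

We compare a sequential method ($p(Q)=1$) with a parallel one ($p(Q)=2$). Their trial sequences are $\{x^k\}$ and $\{y^m\}$. A trial $y^m$ is *redundant* if it does not occur in $\{x^k\}$. Let $T(m)$ be the number of redundant trials among $y^{K+1},\dots,y^m$. We assume the following.

**(C)** The methods have the same $K$ initial trials. The characteristic $R(I)$ and the division point of $I$ depend only on the ends of $I$ and the values computed there, by the same formulas in both methods.

**(D)** The division point is the midpoint of $I$, except that when both ends are trial points it may be shifted by at most $|I|/6$ toward the end with the smaller value.

**(E)** Every interval satisfies $R(I)>\alpha|I|^{1/N}-\mu\delta(I)+c$, where $\alpha\ge\mu L$.

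Condition (D) implies (B) with $\nu=2/3$. The hypotheses of [2, Theorem 5] are (2.1), (A) and (C)–(E), with $N=1$, $\mu>0$ and $\alpha>\mu L$. Its conclusion is

$$T(m)\le\lfloor(m-K)/6\rfloor\qquad\text{for all }m>K,\tag{4.1}$$

so that the redundancy coefficient $T(m)/(m-K)$ stays below $0.17$.

By (C), the intervals that can arise form fixed binary trees rooted at the initial intervals. Different intervals of these trees have different division points. Thus a trial made in $I$ is redundant exactly when the sequential method never divides $I$.

Call $I$ *critical* if $R(I)>R^*$. The additional hypothesis is:

**(H)** When the parallel method divides a noncritical interval, both parts are noncritical.

LEMMA 2. *Under* (2.1) *and* (C)–(E), *if $J$ contains a global minimizer $x^*$, then $J$ and both its parts are critical.*

*Proof.* By (2.1) and (E), an interval $I$ is critical as soon as some point $w$ satisfies

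$$\delta(I)\le\phi(w),\qquad|w-x^*|\le|I|.$$

For $I=J$, take an end that is a trial point. For a part with $|I|\ge|J|/2$, take the division point.

For a part with $|I|<|J|/2$, condition (D) shows that $\delta(I)$ is the least of the three values at the ends of $J$ and at the division point. Take the nearest of these three points to $x^*$. Both parts have lengths between $|J|/3$ and $2|J|/3$, so $|w-x^*|\le|J|/3\le|I|$. ■

THEOREM 2. *Let* (2.1), (A), (C)–(E) *and* (H) *hold. Then $\{x^k\}\subseteq\{y^m\}$, the indices of any two redundant trials differ by at least six, and*

$$T(m)\le\lfloor(m-K+4)/6\rfloor\qquad\text{for all }m>K.\tag{4.2}$$

*If the first two iterations after the initial trials make no redundant trial, then* (4.1) *holds.*

*Proof.* Fix a global minimizer $x^*$. By Lemma 1, each method eventually divides every critical interval that it meets. By Lemma 2 a critical interval is always present, so the sequential method divides no others. Hence it divides exactly the critical intervals all of whose ancestors are critical. The parallel method divides these too, which proves the inclusion. By (H), every critical interval met by the parallel method is of this kind, so a trial in it is not redundant.

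Suppose iteration $Q$ makes a redundant trial. Then one of the two best intervals is noncritical. So the interval $J\ni x^*$ is the only critical one, and the redundant trial is the second of its iteration. By Lemma 2 and (H), the critical intervals at iteration $Q+1$ are exactly the two parts of $J$, and both are divided. One of them contains $x^*$, so by Lemma 2 there are at least two critical intervals at iteration $Q+2$. Thus iterations $Q+1$ and $Q+2$ make no redundant trial.

Consequently redundant trials are at least six apart. The first has index at least $K+2$, which gives (4.2). Under the last assumption of the theorem its index is at least $K+6$, which gives (4.1). ■

NOTE. The proof in [2] asserts that redundant trials occur only in intervals with $R(I)<R^*$. That assertion implies (H). Indeed, a critical part of a noncritical interval would be divided by Lemma 1, and the resulting trial would be redundant. So (H) adds nothing to what that argument relies on.

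Condition (H) holds whenever a part never has a larger characteristic than its parent. This is so in Example 1 with $N=1$ and $M>3L$, since passing from $[u,v]$ to $[u,x]$ lowers the characteristic by

$$\tfrac12\bigl(M(v-x)-\phi(v)+\phi(x)\bigr)\ge0,$$

and symmetrically for $[x,v]$. The shift of the division point is at most $L|I|/(2M)$, and $R(I)\ge\frac12(M-L)|I|-\delta(I)$. So (D) and (E) hold too, and Theorem 2 applies to this method.

One can also dispense with (H) by changing how the parallel method ranks intervals.

COROLLARY 1. *Let* (2.1), (A) *and* (C)–(E) *hold. Leave the sequential method unchanged, but let the parallel method rank each interval $I$ by $\bar R(I)$, the minimum of $R$ over $I$ and its ancestors. Then all conclusions of Theorem 2 hold.*

*Proof.* As shown above without using (H), the sequential method divides exactly the intervals with $\bar R(I)>R^*$. For the parallel method, call these intervals critical. Then (H) is automatic. Lemma 1 remains valid because $\bar R\le R$. Lemma 2 remains valid because every ancestor of an interval containing $x^*$ also contains $x^*$. The rest of the proof is unchanged. ■

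## 5. Counterexamples and Sharpness

In all three examples $\phi(x)=x$ on $[0,3/2]$, and the initial trials are $0$, $1$, $3/2$. We have $N=L=\mu=1$ and $c=R^*=0$, and we take $\alpha=5/4$. Each example satisfies every hypothesis of [2, Theorem 5].

EXAMPLE 2. *The start-up term is needed.* The broken lines method with $M=4$ has $R([u,v])=\frac32(v-u)-u$ and satisfies (H). Its first parallel iteration divides $[1,3/2]$, whose characteristic is $-1/4$. Hence $T(K+2)=1$, whereas (4.1) requires $T(K+2)=0$.

The other two examples divide at midpoints and use $R(I)=g(I)-\delta(I)$. Here $g([u,v])=\frac32(v-u)$, except on certain *marked* intervals, where $g([u,v])=u+v$.

The marked intervals have $v\le2u$, so $g(I)\ge\frac32|I|$ always and (E) holds. They accumulate only at $0$, so $g(I)\to0$ as $I$ shrinks to any point, and (A) holds.

Every interval that arises has the form $[jd,(j+1)d]$, with $d$ a power of $1/2$. Its characteristic is $(3/2-j)d$ if it is unmarked and $(j+1)d$ if it is marked. So it is critical exactly when $j\le1$ or it is marked.

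EXAMPLE 3. *The bound* (4.2) *is attained for every $m$.* Mark $[h/4,h/2]$ and $[h/2,3h/4]$ for $h=1,\frac14,\frac1{16},\dots$. Every critical interval other than $[0,1]$ has a parent with $j\le1$, so (H) holds.

Suppose $[0,h]$ is the only critical interval, as it is at the start with $h=1$. The next iteration divides it and makes one redundant trial. The second iteration divides its two halves. At the third, the critical intervals are

$$[0,h/4],\qquad[h/4,h/2],\qquad[h/2,3h/4],$$

with characteristics $3h/8$, $h/2$ and $3h/4$. The last two are divided, and their halves are noncritical. We are back in the starting situation with $h/4$ in place of $h$. The redundant trials are therefore exactly $y^{K+2},y^{K+8},y^{K+14},\dots$.

EXAMPLE 4. *Without* (H) *the constant $1/6$ fails even in the limit.* Mark $[h/2,h]$ and $[h,5h/4]$ for $h=1,\frac12,\frac14,\dots$.

Suppose the partition contains $[0,h]$ and $[h,3h/2]$, with characteristics $3h/2$ and $-h/4$, and that all other characteristics are below $-h/4$. This is true at the start with $h=1$. The next iteration divides these two intervals into

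$$[0,h/2],\qquad[h/2,h],\qquad[h,5h/4],\qquad[5h/4,3h/2],$$

with characteristics $3h/4$, $h$, $5h/4$ and $-7h/8$. The following iteration divides the middle two into

$$[h/2,3h/4],\qquad[3h/4,h],\qquad[h,9h/8],\qquad[9h/8,5h/4],$$

with characteristics $-h/8$, $-3h/8$, $-13h/16$ and $-15h/16$. We are back in the starting situation with $h/2$ in place of $h$.

Of the four trials, $h/2$ and $3h/4$ are also made by the sequential method. The trials $5h/4$ and $9h/8$ lie inside the noncritical interval $[h,3h/2]$, which that method never divides. Hence

$$\lim_{m\to\infty}\frac{T(m)}{m-K}=\frac12.$$

## 6. Conclusion

The global convergence theorem of [2] has been derived from one comparison of characteristics and one Hölder inequality, with a relaxed condition on boundary intervals. The redundancy theorem of [2] has been shown to fail as printed. It has been replaced by the sharp bound (4.2), which holds under the original hypotheses together with (H). The same bound holds under the original hypotheses alone if the parallel method ranks each interval by the least characteristic among it and its ancestors.
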